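# Alignment Is Not Enough: Limits of Electricity Storage Sharing for Single Peaked Time-of-Use Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms facing Time-of-Use (ToU) prices can buy storage separately and trade the stored energy in a spot market. With two tiers, an alignment condition on the demands guarantees an efficient equilibrium of the investment game. Wang, Yu and Wu stated the same guarantee for all single peaked tariffs. We show that it holds only for two tiers: every other single peaked tariff admits aligned demands with no pure equilibrium. If the rate falls from its peak in $q\ge2$ steps, there are two aligned firms that, in every mixed or coarse correlated equilibrium, buy almost twice the optimal capacity and lose almost the whole gain from sharing. We also determine what can be saved. When alignment holds at all demand levels, every coarse correlated equilibrium costs at most $q$ times the optimum. In the worst case over tariffs, this factor is tight for such equilibria. For $q=2$ it is tight even for the best equilibrium.

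## I. Introduction

A battery bought for ToU arbitrage is partly idle whenever its owner's demand is low. Firms behind a common meter can put this capacity to use through a local spot market. Such a market dispatches existing batteries efficiently. Whether it leads firms to buy the right amount is harder to say, because each investment moves the prices at which the investor later trades.

For two tiers, Kalathil *et al.* [2] gave a positive answer. Suppose each firm's expected demand, given the total demand, increases with that total. Under this *alignment condition*, the investment game has a unique pure Nash equilibrium (N.E.), and it is socially optimal.

Most real tariffs also have partial peak periods. Wang, Yu and Wu [1] designed spot prices for every single peaked tariff and showed that a pure N.E. is efficient if it exists. Their Theorems V.3, V.5 and VI.1 assert existence under one alignment condition for each ramp-down period.

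We ask how far the two-tier guarantee really extends. All three existence theorems turn out to be false, and randomization does not restore efficiency. The guarantee that survives depends on the number of steps in which the rate comes down from the peak.

### A. Related Work

The closest works are [1] and [2]. Example 10 of [2] has no pure N.E., but it violates alignment and says nothing about randomized equilibria. Chakraborty *et al.* proved that cooperative two-tier storage games have nonempty cores [3]. Z. Wang *et al.* solved the single-firm problem for general ToU tariffs [4].

Anunrojwong *et al.* [5] and Jiang *et al.* [6] bounded the price of anarchy of strategic battery *operation*. Here operation is efficient, and the whole loss comes from investment. We know of no earlier efficiency bound for randomized equilibria of the game in [1].

Several of our tools come from elsewhere. The reservation levels of [1] have the form of the nested protection levels of Brumelle and McGill [7], and our cost formula uses the same kind of backward induction. Summing fixed deviations to bound coarse correlated equilibria is standard [8]. Our construction of smooth aligned demands is modeled on Efron's monotonicity theorem [9].

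### B. Our Contributions

Let $q$ be the number of ramp-down periods, including the peak. *Full alignment* means the conditions of [1], imposed also below the reservation levels, where [1] imposes nothing. The instances in our theorems satisfy all seven assumptions of [1].

- *Exact boundary for existence:* Among single peaked tariffs, the conditions of [1] guarantee a pure N.E. exactly for two tiers. Full alignment guarantees one exactly when $q=1$.
- *Loss of the whole gain:* Take any single peaked tariff with $q\ge2$ and any storage price that allows arbitrage. There are two fully aligned firms for which every coarse correlated equilibrium nearly doubles the optimal capacity and realizes an arbitrarily small fraction of the gain from sharing.
- *Tight cost guarantee:* Under full alignment, the worst ratio of coarse correlated equilibrium cost to optimal cost, over tariffs and demands, is exactly $q$. For $q=2$, all equilibria of one instance can be arbitrarily close to this ratio.

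Section II recalls the model, and Section III puts the costs in closed form. Section IV treats three tiers and Section V general tariffs. Section VI gives a numerical example, and Section VII concludes. Proofs are in the Appendix.

## II. The Storage Sharing Model

A day has an off peak period with rate $\pi_\ell$, then $p\ge0$ ramp-up periods, then $q\ge1$ ramp-down periods:
$$\pi_\ell<\pi_1<\dots<\pi_{p+1},\qquad \pi_{p+1}>\dots>\pi_{p+q}>\pi_\ell .$$
The two-tier tariff is the case $p=0$, $q=1$. Write
$$d_k=\pi_k-\pi_\ell,\quad d_{p+q+1}=0,\quad w_l=d_{p+l}-d_{p+l+1},\quad W=\sum_{l=1}^q w_l=d_{p+1}.$$

There are $n$ firms. Firm $i$ buys capacity $C_i\ge0$ at daily unit cost $\pi_s$. The demands in period $k$ form the vector $X_k=(X_k^1,\dots,X_k^n)$. The index $c$ denotes a sum over firms, and $C_{-i}=C_c-C_i$. We assume:

1. Arbitrage is possible: $0<\pi_s<W$.
2. ToU rates are fixed, demand is inelastic, storage is lossless, and investments are simultaneous.
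3. The vectors $X_k$ are independent and nonnegative, with finite means.
4. Each $X_k^i$ and each $X_k^c$ has a positive differentiable density on $[0,\infty)$.

These include Assumptions 1–7 of [1]. As there, demands within one period may be dependent.

**The spot market of [1].** Storage is filled off peak. In period $j$ it serves demand as long as the total stored energy exceeds a reservation level $M_j$, and the remainder is bought from the grid. Let $T_j$ be the first period from $j$ on with a grid purchase, or $p+q+1$ if there is none. The sharing price is $\pi_\ell+P_j$, where
$$P_j=\mathbb E[d_{T_j}\mid X_1,\dots,X_j].$$
For $j>p$, $M_j=0$. For $j\le p$, $M_j$ is the amount which, carried into period $j+1$, gives $\mathbb E\,d_{T_{j+1}}=d_j$. Since the ramp-up rates increase, $M_1>\dots>M_p>0$.

**The capacity decision game (CDG).** Let firm $i$ hold $h_j\in[0,C_i]$ after period $j$, with $h_0=C_i$. Its cost is
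$$J_i=\pi_sC_i+\mathbb E\sum_j P_j\,(X_j^i+h_j-h_{j-1}).\tag{1}$$
This is the cost in [1] less the unavoidable constant $\pi_\ell\sum_j\mathbb EX_j^i$. Restoring the constant preserves our upper bounds on cost ratios. It also preserves our lower bounds on them if $\pi_\ell$ is taken small.

A random profile $(C_1,\dots,C_n)$, independent of the demands, is a *coarse correlated equilibrium* (CCE) if
$$\mathbb EJ_i(C_i,C_{-i})\le\mathbb EJ_i(x,C_{-i})\qquad\text{for all }i\text{ and }x\ge0 .$$
Pure, mixed and correlated equilibria are all CCEs.

## III. Costs and Alignment in the Capacity Decision Game

For $1\le l\le q$, define random vectors backward in time by
$$Z_{l,p+1}=X_{p+1}+\dots+X_{p+l},\qquad Z_{l,j}=Z_{l,j+1}+X_j\mathbf 1\{Z^c_{l,j+1}>M_j\},$$
and put $Z_l=Z_{l,1}$. Let $J_i^0$ be firm $i$'s optimal cost without sharing, and let $V^0=\sum_iJ_i^0$.

**Lemma III.1.** *For all capacities,*
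$$J_i=\pi_sC_i+\sum_{l=1}^q w_l\,\mathbb E\big[(Z_l^i-C_i)\mathbf 1\{Z_l^c>C_c\}\big].\tag{2}$$
*A firm that buys its optimal standalone capacity pays at most $J_i^0$, whatever the others buy.*

The social cost is therefore
$$V(C_c)=\pi_sC_c+\sum_lw_l\,\mathbb E(Z_l^c-C_c)^+ .$$
It is strictly convex, with minimizer $C^*>0$ and minimum $V^*$. Every CCE satisfies $V^*\le\mathbb EV\le V^0$. We call $V^0-V^*$ the *gain from sharing*.

The costs (2) are continuous, and all sufficiently large capacities are dominated by zero. Continuous games on compact intervals have mixed equilibria [10], so the CDG always has a mixed N.E.

Define $G_l^i(r)=\mathbb E[Z_l^i\mid Z_l^c=r]$, so that $\sum_iG_l^i(r)=r$. For $r>M_1$ this is the function of [1, Theorem VI.1]:
$$G_l^i(r)=\mathbb E\Big[\sum_{k\le p+l}X_k^i\;\Big|\;\sum_{k\le p+l}X_k^c=r,\ \ \sum_{k\le j}X_k^c<r-M_j\ \ (j\le p)\Big].$$

**Definition III.2.** Demands are *aligned* if every $G_l^i$ is nondecreasing on $(M_1,\infty)$. They are *fully aligned* if every $G_l^i$ is nondecreasing on $(0,\infty)$.

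Alignment is the hypothesis of [1]. The two notions coincide when $p=0$.

**Remark:** Let $\rho_l(r)$ be proportional to $w_l$ times the density of $Z_l^c$ at $r$, with $\sum_l\rho_l=1$. Differentiating (2) gives
$$\frac{\partial J_i}{\partial C_i}=V'(C_c)+V''(C_c)\big(C_i-\gamma_i(C_c)\big),\qquad\gamma_i=\sum_l\rho_lG_l^i.\tag{3}$$
Appendix D of [1] infers $\gamma_i'\le1$ from $(G_l^i)'\le1$. This omits the term $\sum_l\rho_l'G_l^i$, which alignment does not control when $q\ge2$.

## IV. Lower Bounds for Three-Tier ToU

### A. Ramp-Down Scheme

Let $p=0$ and $q=2$, and write $w=w_1$, $w'=W-w_1$. Consider the following idealized demands of two firms, with $a$ slightly below 1:

- Peak demand is $(0,0)$, $(1,0)$ or $(1,a)$, with probabilities $1-\theta-\tau$, $\theta$ and $\tau$.
- Demand in the following period is always $(0,a)$.

The values of $Z_1$ are ordered coordinatewise, and so are those of $Z_2$. Each is thus aligned on its own. Formula (2) pools them, with the following weights on the nonzero points.

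| Point | Weight |
|---|---|
| $(0,a)$ | $m_2=w'(1-\theta-\tau)$ |
| $(1,0)$ | $m_1=w\theta$ |
| $(1,a)$ | $w'\theta+w\tau$ |
| $(1,2a)$ | $w'\tau$ |

The first two points are not ordered. The last two reduce the effective price of capacity to
$$\eta=\pi_s-w'\theta-W\tau .$$
Take $0<\eta\ll m_1\ll m_2$. The optimal shared capacity is then 1, while standalone firms buy $1+a$ in total.

If firm 1 buys noticeably less than 1, firm 2 can steer the total between $a$ and 1 and collect a scarcity rent at $(1,0)$. If firm 2 buys noticeably less than $a$, firm 1 can withhold capacity and collect a rent at $(0,a)$. Both rents are far larger than the gain from sharing, so each firm must cover its own demand. The proof extends this argument to random capacities and smooth demands.

**Theorem IV.1.** *For every $\varepsilon>0$ there are a three-tier ramp-down tariff, a storage price and two fully aligned firms such that the CDG has no pure N.E. and every CCE satisfies $\mathbb EV\ge(2-\varepsilon)V^*$.*

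### B. Ramp-Up Scheme

When $q=1$ the omitted term vanishes, but a second problem appears. A firm can cut its investment until $C_c<M_1$. The cost formula in the appendix of [1] does not apply there, and alignment places no restriction on that range. The next theorem includes the three-tier case $p=1$.

**Theorem IV.2.** *For every tariff with $p\ge1$ and $q=1$, and every $\pi_s\in(0,W)$, there are two aligned firms whose CDG has no pure N.E.*

**Remark:** Full alignment removes this second problem, by Theorem V.2 below. It does not remove the first.

## V. General Single Peaked ToU Tariffs

The loss of the gain from sharing needs no special rates.

**Theorem V.1.** *Fix any single peaked tariff with $q\ge2$, any $\pi_s\in(0,W)$ and any $\varepsilon>0$. There are two fully aligned firms with $V^0>V^*$ such that the CDG has no pure N.E., and every CCE satisfies*
$$\mathbb EC_c\ge(2-\varepsilon)C^*,\qquad V^0-\mathbb EV\le\varepsilon\,(V^0-V^*).$$

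**Remark:** The second inequality is the worst possible, since $\mathbb EV\le V^0$ always holds. For a fixed tariff, the gain in this construction is a small part of the bill. The large *cost ratios* in Theorems IV.1 and V.3 use price spreads that are large relative to $\pi_s$.

Full alignment still limits the damage. The relevant quantity measures how much the ramp-down periods disagree about who should own the optimal capacity:
$$\hat C_i=\max_lG_l^i(C^*),\qquad\Delta=\sum_i\hat C_i-C^*.$$

**Theorem V.2.** *Under full alignment, every CCE satisfies*
$$\mathbb EV\le V^*+\pi_s\Delta\le\min\{n,q\}\,V^*.$$
*At the profile $\hat C$, no firm can gain more than $\pi_s\Delta$ by deviating. In particular, if $q=1$ then $\hat C$ is a pure N.E. and every CCE is socially optimal.*

The factor does not depend on the number of ramp-up periods. Theorem IV.1 shows that it is tight for $q=2$. It is tight for larger $q$ as well.

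**Theorem V.3.** *For every $q\ge3$ and $\varepsilon>0$, there are a tariff with $p=0$ and $q$ ramp-down periods, a storage price and $q$ fully aligned firms such that some CCE satisfies $\mathbb EV\ge(q-\varepsilon)V^*$.*

Theorems IV.2, V.1 and V.2 together settle existence.

**Corollary V.4.** *Fix a single peaked tariff and $\pi_s\in(0,W)$.*

*(a) All aligned demands admit a pure N.E. if and only if $p=0$ and $q=1$.*

*(b) All fully aligned demands admit a pure N.E. if and only if $q=1$.*

## VI. Numerical Study

Existence can fail with simple demands. Take the ramp-down part of the tariff simulated in [1], with rates of 52, 28 and 13 ¢/kWh and $\pi_s=14$. Then $w_1=24$ and $w_2=15$.

Firm 1 consumes only at the peak, and its demand is normal with mean 10 and variance 1. Firm 2 consumes exactly 3.3, only in the partial peak. These demands do not meet the density assumption, so they serve only as an illustration. They are aligned, since $G_1(r)=(r,0)$ and $G_2(r)=(r-3.3,\,3.3)$.

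Write $C^*=10+z$, and let $\Phi$ be the standard normal distribution function. Then
$$24(1-\Phi(z))+15\,\Phi(3.3-z)=14,$$
so $2.02<z<2.03$. From $\ln(\rho_2/\rho_1)=\ln(15/24)+3.3z-3.3^2/2$ we get $0.679<\rho_2<0.687$. As $\gamma_2=3.3\rho_2$,
$$\gamma_2'(C^*)=3.3^2\rho_1\rho_2>2.34 .$$

The only candidate for a pure N.E. is $C_i=\gamma_i(C^*)$ [1, Theorem V.2], which is about $(9.77,\,2.25)$. By (3), the second derivative of firm 2's cost there is $V''(C^*)(2-\gamma_2'(C^*))<0$. The prescribed investment is a strict local *maximum* of that firm's cost.

## VII. Conclusions and Future Work

The spot prices of [1] operate storage efficiently, but beyond two tiers, alignment does not guarantee a pure equilibrium in investment. Full alignment gives a cost guarantee of exactly $q$ over coarse correlated equilibria. A single partial peak period after the peak can already cancel the gain from sharing.

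Two questions remain. For $q\ge3$, our proofs place the worst ratio over *mixed Nash* equilibria between 2 and $q$. We have also not determined the worst cost ratio for a given bound on $W/\pi_s$.

## References

[1] K. Wang, Y. Yu, and C. Wu, "Optimal electricity storage sharing mechanism for single peaked time-of-use pricing scheme," arXiv:1912.03456, 2019.

[2] D. Kalathil, C. Wu, K. Poolla, and P. Varaiya, "The sharing economy for the smart grid," arXiv:1608.06990, 2016.

[3] P. Chakraborty *et al.*, "Sharing storage in a smart grid: A coalitional game approach," arXiv:1712.02909, 2017.

[4] Z. Wang, K. Wang, Y. Yu, and C. Wu, "An algorithmic view on optimal storage sizing," arXiv:1911.03684, 2019.

[5] J. Anunrojwong *et al.*, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685, 2024.

[6] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

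[7] S. L. Brumelle and J. I. McGill, "Airline seat allocation with multiple nested fare classes," *Oper. Res.*, vol. 41, 1993.

[8] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[9] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, 1965.

[10] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[11] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I," *J. Multivariate Anal.*, vol. 10, 1980.

[12] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

## Appendix

Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

### A. Proof of Lemma III.1

Suppose period $j$ starts with $x$ units stored. Let $A_j^i(x)=\mathbb E\sum_{k\ge j}P_kX_k^i$. Let $u_j(x)=\mathbb EP_k$, where $k\ge j$ is the first period with $M_k\le x$.

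**Holdings.** With $P_{p+q+1}=0$, summation by parts turns (1) into
$$\pi_sC_i+A_1^i(C_c)-C_i\,\mathbb EP_1+\sum_j\mathbb E[h_jD_j],$$
where $D_j=P_j-\mathbb E[P_{j+1}\mid X_1,\dots,X_j]$. There are three cases.

- If $C_c<M_j$, then $D_j\le0$, and the collective policy keeps every battery full.
- If the storage is empty after a ramp-down period $j$, then $D_j\ge0$ and every holding is zero.
- Otherwise $D_j=0$. This follows from $T_j=T_{j+1}$ if nothing is bought in period $j$, and from the definition of $M_j$ if something is.

So any split of the collective holdings is optimal for each firm at these prices, and
$$J_i=\pi_sC_i+A_1^i(C_c)-C_iu_1(C_c).\tag{4}$$
A firm with its standalone capacity could follow its standalone policy instead. It would then buy nonnegative amounts at prices $P_j\le d_j$, so $J_i\le J_i^0$.

**Backward induction.** We claim that
$$u_j(x)=\sum_lw_l\Pr(Z_{l,j}^c>x),\qquad A_j^i(x)=\sum_lw_l\,\mathbb E[Z_{l,j}^i;\,Z_{l,j}^c>x].\tag{5}$$
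For $j=p+1$, this follows from $d_{T_{p+k}}=\sum_{l\ge k}w_l\mathbf 1\{Z_{l,p+1}^c>x\}$. Now let $j\le p$, and recall that $u_{j+1}(M_j)=d_j$.

If $x<M_j$, then $u_j(x)=u_{j+1}(x)$ and $A_j^i(x)=A_{j+1}^i(x)+d_j\mathbb EX_j^i$. The events $Z_{l,j}^c>x$ and $Z_{l,j+1}^c>x$ coincide. By independence, the added term in $Z_{l,j}^i$ contributes $u_{j+1}(M_j)\mathbb EX_j^i=d_j\mathbb EX_j^i$, as required.

If $x\ge M_j$, put $x'=\max\{x-X_j^c,M_j\}$. Then $P_j=u_{j+1}(x')$, so
$$u_j(x)=\mathbb Eu_{j+1}(x'),\qquad A_j^i(x)=\mathbb E\big[X_j^iu_{j+1}(x')+A_{j+1}^i(x')\big].$$
The events $Z_{l,j}^c>x$ and $Z_{l,j+1}^c>x'$ coincide, and on them $Z_{l,j}=Z_{l,j+1}+X_j$. Conditioning on $X_j$ gives (5). Substituting (5) into (4) gives (2). ∎

### B. Proof of Theorems IV.1 and V.1

Let $\bar X_{p+1},\bar X_{p+2}$ be the idealized demands of Section IV-A, and let all other $\bar X_k$ be zero. Put $\bar Z_l=\sum_{k\le p+l}\bar X_k$. With $w=w_1$ and $w'=W-w_1$, the table in Section IV-A holds for all $p$ and all $q\ge2$.

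**Parameters.** Take an integer $N\ge14$, and put $\delta=1/N$, $a=1-3\delta$ and $R=m_2/(\delta m_1)$. We require
$$0<m_1\le\delta^2m_2,\qquad0<\eta\le m_2R^{-N}.\tag{6}$$
These imply $R\ge\delta^{-3}$ and $\eta<m_1$.

Conditions (6) can be met for every tariff. First take $\theta>0$ so small that $w'\theta<\pi_s$ and $w\theta\le\delta^2w'(1-\theta-\pi_s/W)$. Then let $\tau$ increase to $(\pi_s-w'\theta)/W$. This sends $\eta$ to zero while $m_2$ and $R$ have finite positive limits.

Put $B_1=\pi_s$, $B_2=(\pi_s+w'\tau)a$ and $B=B_1+B_2$. The idealized social cost $\bar V$ is convex and equals $B-\eta(1+a-C)$ on $[1,1+a]$. Its slope just below 1 is $\eta-m_1<0$, so its unique minimizer is 1.

**Smooth demands.** Appendix C gives fully aligned demands, satisfying our assumptions, for which $\xi=\sum_k\mathbb E\|X_k-\bar X_k\|$ is arbitrarily small. The idealized ramp-up demands vanish, so $\mathbb E\|Z_l-\bar Z_l\|\le\xi$ and $|V-\bar V|\le W\xi$.

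Choose $\xi$ so small that $C^*\le1+\delta$ and $W(1+2/\delta)\xi\le\delta\eta$. Then
$$V(C)\ge B-\eta(1+a-C)-\delta\eta\ \ \text{ for all }C,\qquad|V^*-(B-\eta a)|\le\delta\eta.\tag{7}$$
Standing alone, the firms can buy 1 and $a$ respectively, and discharge greedily from the peak on. Hence $J_i^0\le B_i+\delta\eta$.

Fix a CCE with expected costs $v_1,v_2$. Since $v_i\le J_i^0$ and $v_1+v_2\ge V^*$,
$$B_i-\eta+\delta\eta\le v_i\le B_i+\delta\eta.\tag{8}$$

**Deviations.** For $x\in[0,1]$, any $z$ and $t$, and any value $\bar z$ of a $\bar Z_l$,
$$(z^i-x)\mathbf 1\{z^c>t\}\le(\bar z^i-x)^+\mathbf 1\{t<\bar z^c+\delta\}-(x-\bar z^i)^+\mathbf 1\{t<\bar z^c-\delta\}+(1+2/\delta)\|z-\bar z\|.$$
Indeed, if $\|z-\bar z\|<\delta$, the indicator on the left lies between the two on the right. Otherwise use $|\bar z^i-x|\le2$.

Inserting this in (2) gives, for $x\in[0,1]$ and $y\in[0,a]$,
$$J_1(x,C_2)\le B_1+\delta\eta+m_1-m_2x\mathbf 1\{x+C_2<1-4\delta\},\tag{9}$$
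$$\begin{aligned}J_2(y,C_1)\le{}&B_2+\delta\eta-\eta(a-y)+m_2(a-y)\mathbf 1\{y+C_1<1-2\delta\}\\&-m_1y\mathbf 1\{y+C_1<1-\delta\}.\end{aligned}\tag{10}$$

**Firm 2 covers its own demand.** Take $x=\delta$. The CCE condition, (8) and (9) give
$$\Pr(C_2<1-5\delta)\le\frac{\eta+m_1}{\delta m_2}\le2\delta .$$

**Firm 1 covers its own demand.** Let $\phi_k=\Pr(C_1<(k+2)\delta)$. For $0\le k\le N-4$, take $y=a-k\delta\ge\delta$. The CCE condition, (8) and (10) give
$$\delta m_1\phi_k\le\eta+m_2\,k\delta\,\phi_{k-1}.$$
The last term vanishes for $k=0$, and $k\delta\le1$. By induction,
$$\phi_k\le\frac{\eta}{m_2}(R+\dots+R^{k+1})\le\frac{\eta}{m_2}R^{k+2}.$$
With $k=N-4$ and (6), we obtain $\Pr(C_1<1-2\delta)\le R^{-2}\le\delta$.

**Consequences.** The two probability bounds give $\mathbb EC_c\ge2-10\delta$, while $C^*\le1+\delta$. By (7),
$$\mathbb EV\ge B-8\delta\eta.\tag{11}$$
Hence
$$V^0-\mathbb EV\le10\delta\eta,\qquad V^0-V^*\ge\mathbb EV-V^*\ge(1-12\delta)\eta .$$

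A pure N.E. would have $C_1\ge1-2\delta$. Then (10) with $y=0$, together with (8), would give $v_1+v_2\le B-(1-5\delta)\eta$. This contradicts (11), since $13\delta<1$. Taking $N$ large proves Theorem V.1.

For Theorem IV.1, take $\tau=0$ and $\eta=\delta^{3N}$, and define $\theta$ by $\theta/(1-\theta)=\delta\eta$. Set
$$w=\delta^2/\theta,\qquad w'=1/(1-\theta),\qquad\pi_s=(1+\delta)\eta .$$
Then $m_1=\delta^2$, $m_2=1$, and (6) holds. By (7) and (11), $V^*\le(1+3\delta)\eta$ and $\mathbb EV\ge(2-11\delta)\eta$. The same choice works for any $p$ and any $q\ge2$. ∎

### C. Smooth Aligned Demands for Two Firms

We use two known facts. A function $K\ge0$ is MTP$_2$ if $K(x\vee y)K(x\wedge y)\ge K(x)K(y)$.

- Products of one-variable functions and of log-concave functions of coordinate differences are MTP$_2$. If $K(t,x)$ is MTP$_2$, the probability densities proportional to $K(t,\cdot)$ increase stochastically with $t$ [11].
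- Under a density $e^{-U}$ on a convex subset of $\mathbb R^m$, with $\nabla^2U\succeq\kappa I$ and $\kappa>0$, the sum of the coordinates has variance at most $m/\kappa$ [12].

**Construction.** Fix a small $\alpha>0$. The totals $Y_k=X_k^c$ are independent, and all normal laws below are conditioned to be nonnegative.

The peak total $Y=Y_{p+1}$ is a mixture of normals with means $0,1,1+a$, weights $1-\theta-\tau,\theta,\tau$, and standard deviation $\alpha$. Since the variances are equal, its density $f$ satisfies $|(\log f)''|\le L$ for some $L$. Every other $Y_k$ is normal with standard deviation $\sigma$. Its mean is $a$ if $k=p+2$ and 0 otherwise.

Take a smooth $h$ with $h(0)=0$, $0\le h'\le1-2\alpha$ and $|h(y)-\min\{y,1\}|\le3\alpha$. Set
$$X_k^1=\alpha Y_k+\mathbf 1\{k=p+1\}\,h(Y),\qquad X_k^2=Y_k-X_k^1.$$
Each demand is a smooth function of $Y_k$ that vanishes at zero and has derivative in $[\alpha,1]$. So our assumptions hold. Under the natural coupling, $\xi\to0$ as $\alpha,\sigma\to0$.

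**Reduction.** Fix $l$ and an interval $(M_j,M_{j-1})$, where $1\le j\le p+1$ and $M_0=\infty$. We show that for all small $\sigma$, on this interval:

(i) the law of $Y$ given $Z_l^c=r$ increases stochastically with $r$;

(ii) its mean has slope at most $1+\alpha$.

These suffice. Apply (i) to the nondecreasing functions $h(y)$ and $(1-2\alpha)y-h(y)$. Then $H(r)=\mathbb E[h(Y)\mid Z_l^c=r]$ has slope between 0 and $(1-2\alpha)(1+\alpha)\le1-\alpha$. So $G_l^1=\alpha r+H$ and $G_l^2=(1-\alpha)r-H$ are nondecreasing on the interval.

They are also continuous at each $M_j>0$. As $r\downarrow M_j$, the additional summand satisfies $Y_j<r-M_j\to0$, and the conditional law of the other summands is continuous in their total. Full alignment follows.

**Proof of (i).** On our interval, $Z_l$ is the sum over periods $j,\dots,p+l$. Renumber the non-peak periods among these as $1,\dots,m$, in time order. If $m=0$, then $Y=r$ and both claims are clear.

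Otherwise let $g_k$ be their densities and $\mu_k$ their reservation levels. Let $s_k$ be the partial sums of their totals, with $s_0=0$. Given $Z_l^c=r$, the vector $s$ has density proportional to $K(r,r,s)$, where
$$K(r,r',s)=f(r-s_m)\prod_{k=1}^mg_k(s_k-s_{k-1})\,\mathbf 1\{s_k<r'-\mu_k\}.$$
In the variables $t_k=r-s_k$, this becomes $f(t_m)\prod_kg_k(t_{k-1}-t_k)\mathbf 1\{t_k>\mu_k\}$. It is MTP$_2$ in $(t_0,\dots,t_m)$ because each $g_k$ is log-concave. Since $t_0=r$ and $t_m=Y$, claim (i) follows.

**Proof of (ii).** For $r'\le r$ in our interval, let $\nu(r,r')$ be the mean of $s_m$ under $K(r,r',\cdot)$. For fixed $r$, $K$ is MTP$_2$ in $(r',s)$, so $\nu$ is nondecreasing in $r'$.

In terms of the increments $s_k-s_{k-1}$, the support is convex, and $-\log K$ has Hessian at least $(\sigma^{-2}-mL)I$. Therefore, for small $\sigma$,
$$\partial_r\nu=\operatorname{Cov}\big(s_m,(\log f)'(r-s_m)\big)\ge-L\operatorname{Var}(s_m)\ge-\frac{mL}{\sigma^{-2}-mL}\ge-\alpha .$$
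Thus $\nu(r,r)\ge\nu(r,r')\ge\nu(r',r')-\alpha(r-r')$. The mean in (ii) equals $r-\nu(r,r)$, which proves the claim. ∎

### D. Proof of Theorem IV.2

**Construction.** Choose $\beta\in(0,1)$ with $W(1-\beta)>\max\{\pi_s,d_p\}$. Let the period totals be independent normals with standard deviation $\sigma$, conditioned to be nonnegative. The peak total $Y$ has mean parameter 1, and the others have mean parameter 0.

Let $y_0$ be the $\beta$-quantile of $Y$. We have $W\Pr(Y>M_p)=d_p$, $W\Pr(Z_1^c>C^*)=\pi_s$ and $Z_1^c\ge Y$. Hence $y_0<\min\{M_p,C^*\}$.

Take a smooth $\chi$ with values in $[0,3/4]$ that vanishes on $[y_0,\infty)$ and has $\mathbb E\chi(Y)\ge\beta/2$. Firm 1 has two thirds of every period's demand, except that with probability $\chi(Y)$ it has only one third at the peak. Firm 2 has the rest.

Our assumptions hold. Also $G_1^1(r)=2r/3$ for $r>y_0$, so the demands are aligned.

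**The only candidate.** We repeat the first-order argument of [1], [2], allowing for corners. Here $\gamma_i$ is continuous, and $V''$ has one-sided limits, with positive left limits. So (3) holds for one-sided derivatives.

At a pure N.E., both right derivatives are nonnegative. Their sum is $2V'(C_c)$, so $C_c\ge C^*$. The left derivatives of the firms with $C_i>0$ are nonpositive, and summing them gives $V'(C_c)\le0$. Thus $C_c=C^*$. The left derivatives now give $C_i\le\gamma_i(C^*)$, and equality follows by summing. So $C_1=\frac23C^*$ and $J_1=\frac23V^*$.

**A profitable deviation.** As $\sigma\to0$, $Z_1^c\to1$ in mean. Hence $C^*\to1$ and $V^*\to\pi_s$, while
$$\mathbb EZ_1^1=\tfrac23\mathbb EZ_1^c-\tfrac13\mathbb E[Y\chi(Y)]\le\tfrac23-\tfrac\beta6+o(1).$$
Let firm 1 reduce its capacity by $\beta/12$. The indicator in (2) then tends to 1 in probability, and the firm's cost is at most $\frac23\pi_s-W\beta/12+o(1)$. This is below $\frac23V^*$ for small $\sigma$. ∎

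### E. Proof of Theorem V.2

Condition on $Z_l^c$ in (2), and use $\hat C_i\ge G_l^i(C^*)$. Whatever the others buy,
$$J_i(\hat C_i,C_{-i})\le s_i:=\pi_s\hat C_i+\sum_lw_l\,\mathbb E\big(G_l^i(Z_l^c)-G_l^i(C^*)\big)^+.$$
By full alignment, $\sum_i(G_l^i(r)-G_l^i(C^*))^+=(r-C^*)^+$. Hence $\sum_is_i=V^*+\pi_s\Delta$. In a CCE, firm $i$ pays at most $s_i$, which proves the first inequality.

We have $\hat C_i\le C^*$ and $\sum_i\hat C_i\le\sum_l\sum_iG_l^i(C^*)=qC^*$. So $\Delta\le(\min\{n,q\}-1)C^*$. Since $\pi_sC^*\le V^*$, the second inequality follows.

If firm $i$ alone deviates from $\hat C$, each other firm $k$ still pays at most $s_k$. Firm $i$ therefore pays at least $V^*-\sum_{k\ne i}s_k=s_i-\pi_s\Delta$. Finally, $\Delta=0$ when $q=1$. ∎

### F. Proof of Theorem V.3

Set $\pi_s=1$ and fix $0<\delta\le1/(4q)$. For large constants $\Theta$ and $\Lambda$, chosen in this order, put
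$$a_k=1+k\delta,\quad m_k=\Lambda e^{-\Theta k^2},\quad\kappa_k=\frac{2\Theta k}{\delta},\quad F_k(y)=\frac{(e^{\kappa_ky}-1)^+}{m_k}.$$
Let $\mathbf e_l$ be the $l$th unit vector. Let $\bar Z_l$ equal $a_l\mathbf e_l$ with probability $\theta_l$ and zero otherwise, and set $w_l=m_l/\theta_l$.

The last part of the proof chooses the $\theta_l$ and fully aligned demands so that
$$\xi=\sum_lw_l\,\mathbb E\|Z_l-\bar Z_l\|$$
is arbitrarily small.

**The equilibrium.** Take $\Lambda$ so large that $\sum_jF_j(3/2)\le\delta/2$. Draw a profile as follows.

- For each $j$, with probability $F_j(3/2)$, firm $j$ buys $3/2$. One other firm buys an amount with distribution function $F_j/F_j(3/2)$ on $[0,3/2]$. The rest buy nothing.
- With the remaining probability, every firm buys $1-3\delta$.

Since $q\ge3$, we have $(q-1)(1-3\delta)\ge3/2$. Therefore
$$\Pr(C_{-j}<y)=F_j(y)\ \ (y\le3/2),\qquad C_c\ge3/2,\qquad\mathbb EC_j\le1-2\delta .$$

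By (2), a deviation of firm $j$ to $x$ costs $x+\sum_lw_l\mathbb E\psi(Z_l)$, where $\psi(z)=(z^j-x)\Pr(C_{-j}<z^c-x)$.

First replace $Z_l$ by $\bar Z_l$. Write $s=a_j-x$, $\kappa=\kappa_j$ and $b=2qe^{-\Theta}$. We have
$$m_kF_j(a_k-x)\le e^{-\Theta(k-j)^2}e^{\kappa s},$$
and the left side vanishes for $x\ge5/4$. So the idealized deviation cost is at least
$$x+s^+(e^{\kappa s}-1)-be^{\kappa s}.$$

- If $s\ge\delta$, this is at least $(\delta-b)(e^{2\Theta}-1)-b$.
- If $b\le s<\delta$, then $x>1$ and it is at least $1-b$.
- If $s<b$, then $x>1$ and it is at least $1-be^{\kappa b}$.

As $\Theta\to\infty$, both $b$ and $\kappa b$ tend to zero. For large $\Theta$, all three bounds are at least $1-\delta$.

Now $|\psi(z)|\le z^c$, and $\psi$ is Lipschitz on $\{z\ge0:z^c\le3/2\}$, uniformly in $x$. Since $\bar Z_l^c\le5/4$, there is a constant $L\ge6$, independent of $x$, $j$ and the $\theta_l$, such that
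$$|\psi(Z_l)-\psi(\bar Z_l)|\le L\|Z_l-\bar Z_l\|,\qquad Z_l^c\mathbf 1\{Z_l^c>3/2\}\le L\|Z_l-\bar Z_l\|.$$
Every deviation thus costs at least $1-\delta-L\xi$, whereas $\mathbb EJ_j\le1-2\delta+L\xi$. For $\xi\le\delta/(2L)$ the profile is a CCE. Moreover,
$$\mathbb EV\ge\mathbb EC_c\ge(1-4\delta)q,\qquad V^*\le V(a_q)\le1+q\delta+\xi .$$
The ratio of these bounds tends to $q$ as $\delta\to0$.

**Aligned demands.** Fix a small $\alpha>0$. Take a smooth $h$ with $0\le h'\le1-\alpha$ that vanishes on $[0,\alpha]$, is constant on $[3,\infty)$, and satisfies $|h(y)-y|\le4\alpha$ on $[0,2]$.

Let the totals $Y_l$ be independent, with densities
$$g_l(y)=(1-\theta_l)\,\theta_l^{-2}e^{-y/\theta_l^2}+\theta_l\,b_l(y).$$
Here $b_l$ is the density on $[0,\infty)$ proportional to $1/\cosh((y-a_l)/\sigma_l)$. With $\mathbf u=(1/q,\dots,1/q)$, set
$$X_l=Y_l\mathbf u+h(Y_l)(\mathbf e_l-\mathbf u).$$
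Each coordinate has derivative at least $\alpha/q$ in $Y_l$, so our assumptions hold. Let $\bar Z_l$ be nonzero exactly when $Y_l$ is drawn from $b_l$. Then
$$\xi=\sum_lm_l\cdot O\Big(\alpha+\sigma_l+\theta_l+\sum_{k<l}\theta_k/\theta_l\Big).\tag{12}$$

It remains to secure alignment, which is immediate for $l=1$. For $l\ge2$,
$$G_l(r)=r\mathbf u+\sum_{k\le l}H_k(r)(\mathbf e_k-\mathbf u),\qquad H_k(r)=\mathbb E[h(Y_k)\mid Z_l^c=r].$$
This equals $r\mathbf u$ for $r\le\alpha$. For $r\ge\alpha$, put $S=\sum_{k<l}Y_k$ and $\lambda(r,s)=g_l(r-s)/g_l(r)$. Reading $Y_l$ as $r-S$, we have
$$H_k(r)=\frac{\mathbb E[h(Y_k)\lambda(r,S);\,S<r]}{\mathbb E[\lambda(r,S);\,S<r]}.$$

There is a constant $L_l$ with $|g_l'|,|g_l''|\le L_lg_l$. Hence $\lambda\le e^{L_ls}$ and $|\partial_r\lambda|\le2L_le^{L_ls}$. As $s\to0$, we have $\lambda\to1$ and $\partial_r\lambda\to0$, uniformly in $r\ge\alpha$. Differentiating the limit of integration adds a term $O(e^{L_lr}f_S(r))$, where $f_S$ is the density of $S$.

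Suppose that
$$f_S(s)\le t\,e^{-(L_l+1)s}\qquad\text{for all }s\ge t.\tag{13}$$
As $t\to0$, the denominator tends to 1. The numerator tends to $h(r)$ for $k=l$ and to 0 for $k<l$. By the bounds above, this convergence is uniform on $[\alpha,\infty)$ and holds for first derivatives too. The limiting derivatives of the $G_l^i$ are at least $\alpha/q$. So there is a $t_l>0$, depending only on $g_l$ and $h$, such that (13) with $t=t_l$ makes every $G_l^i$ nondecreasing.

If $S=s$, some summand is at least $s/q$. Hence $f_S(s)\le\sum_{k<l}\sup_{y\ge s/q}g_k(y)$, and (13) follows from
$$g_k(y)\le(t_l/q)\,e^{-q(L_l+1)y}\qquad(k<l,\ y\ge t_l/q).\tag{14}$$

Choose the parameters in the order $k=q,q-1,\dots,1$. At step $k$, first take $\sigma_k$ small, with $1/\sigma_k>q(L_l+1)$ for all $l>k$. Then take $\theta_k$ so small that (14) holds for all $l>k$. The same choices can make $\theta_k$ and every $\theta_k/\theta_l$ with $l>k$ as small as desired. The demands are then fully aligned, and by (12), $\xi$ can be made arbitrarily small. ∎
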